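# Con-LCB as an index policy: a short regret analysis for constrained multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained multi-armed bandit, the learner seeks the arm that minimizes one attribute subject to a bound on another. Kagrecha, Nair and Jagannathan proposed the algorithm Con-LCB for this problem. Their main theorem states that, on a feasible instance, it plays each non-optimal arm $O(\log T)$ times in expectation and misreports feasibility with probability at most $1/T$. We give a short proof under the same assumptions, with equal or smaller constants. We show that Con-LCB minimizes a single monotone function of its confidence bounds, so that one chain of three inequalities handles every type of arm. The argument also bounds the regret on infeasible instances and extends to several constraints. Finally, we show that a separate claim, about the feasibility flag on infeasible instances, is false as stated, and we repair it by a small change to the flag.

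**Keywords:** Constrained bandits · Index policies · Regret minimization

## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly samples one of several unknown distributions, called arms, and tries to spend few rounds on inferior ones. Arms are often judged on more than one attribute: a treatment has an efficacy and a toxicity, and an investment has a return and a risk. Kagrecha, Nair and Jagannathan (2023), henceforth KNJ, model this by optimizing one attribute under a constraint on another. Their main result (KNJ, Theorem 1) is a performance guarantee for an optimistic algorithm, Con-LCB.

Con-LCB has two branches, depending on whether any arm currently looks feasible. An arm can be non-optimal because of its objective, its constraint, or both. The proof in KNJ treats these three types of arm in turn, and uses a fourth argument for infeasible instances.

We replace all four arguments by one. The constraint and both branches can be absorbed into a real-valued *score* that is nondecreasing in each attribute, and Con-LCB plays the arm whose vector of lower confidence bounds has the least score. The score jumps at the constraint boundary, but the proof uses only its monotonicity. We obtain the main theorem of KNJ with the additive constants $5,2,5$ replaced by $3,2,3$. For infeasible instances with $K$ arms, their additive constant $K+2$ becomes $2$.

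After reviewing related work, we set up the problem in Section 2 and state the guarantees in Section 3. Section 4 concerns the flag on infeasible instances, and Section 5 treats several constraints. Proofs are in the appendices. The whole proof of the main theorem is in Appendices A.1–A.2.

**Related literature:** We mention work on (i) constrained bandits and (ii) the techniques we borrow.

Besides KNJ, the closest work is Chen et al. (2022). They analyze a similar policy with KL-based confidence bounds, for means of bounded variables on feasible instances. Their leading constants are sharper in that setting, but their results do not cover general attribute estimators. Like KNJ, they argue that infeasible arms leave the plausibly feasible set while an optimal arm stays in it. Chang et al. (2020) study Thompson sampling under a CVaR constraint.

Our probabilistic step comes from the classical analysis of UCB (Auer et al., 2002). We use the form that inspects the inferior arm at a single sample size, as in Audibert et al. (2009), Lattimore and Szepesvári (2020, Theorem 7.1), and KNJ's treatment of suboptimal arms. Passing coordinatewise confidence bounds through a monotone function is familiar from combinatorial bandits (Chen et al., 2013). Scores that rank feasible points by objective, ahead of infeasible points ranked by violation, are standard in evolutionary optimization (Deb, 2000). Our contribution is to recognize Con-LCB as the index policy of such a score and to derive its guarantees from that fact.

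## 2 Problem formulation

We use the model of KNJ. Each arm $k\in[K]=\{1,\dots,K\}$ has a distribution with two real attributes, written $g(k)=(g_0(k),g_1(k))$. Given a threshold $\tau$, arm $k$ is *feasible* if $g_1(k)\le\tau$. Otherwise it has *infeasibility gap* $\Delta_\tau(k)=g_1(k)-\tau$.

An instance is *feasible* if some arm is. The optimal arms then minimize $g_0$ among the feasible arms. On an infeasible instance, the optimal arms minimize $g_1$. In either case we fix an optimal arm and call it $\star$.

On a feasible instance, arm $k$ is *suboptimal* if $\Delta(k)=g_0(k)-g_0(\star)>0$. An infeasible arm that is not suboptimal is a *deceiver*. On an infeasible instance, we put $\Delta_{\rm con}(k)=g_1(k)-g_1(\star)$.

**Regret:** Let $T>K$ be the horizon, and let $N_k(t)$ count the pulls of arm $k$ in rounds $1,\dots,t$. Every notion of regret in KNJ is a gap-weighted sum of the quantities $\mathbb E[N_k(T)]$, so we bound these directly.

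**Concentration of the estimators:** As usual, draw an i.i.d. sequence from each arm in advance, and let the $n$th pull of the arm reveal the $n$th term. The estimate $\hat g_{i,n}(k)$ of $g_i(k)$ is computed from the first $n$ terms. The only assumption is that, for known constants $a_0,a_1>0$,

$$
\Pr\big(|\hat g_{i,n}(k)-g_i(k)|\ge\varepsilon\big)\le 2e^{-a_in\varepsilon^2}\qquad\text{for all } i,\ k,\ n\ge1,\ \varepsilon>0. \tag{1}
$$

## 3 Constrained regret minimization

Define the confidence radii and lower confidence bounds by

$$
r_i(n)=\sqrt{\frac{\log(2T^2)}{a_in}},\qquad L_i(k,n)=\hat g_{i,n}(k)-r_i(n),
$$

and write $r(n)$ and $L(k,n)$ for the corresponding vectors.

> **Algorithm 1: Con-LCB (KNJ)**
>
> Pull every arm once. Then, for $t=K+1,\dots,T$:
>
> 1. Form the plausibly feasible set $\hat{\mathcal K}_t=\{k: L_1(k,N_k(t-1))\le\tau\}$.
> 2. If $\hat{\mathcal K}_t\neq\varnothing$, pull an arm minimizing $L_0(k,N_k(t-1))$ over $\hat{\mathcal K}_t$.
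> 3. Otherwise, pull an arm minimizing $L_1(k,N_k(t-1))$ over $[K]$.
>
> Set `feasibility_flag` to `true` if and only if $\hat{\mathcal K}_T\ne\varnothing$.

Ties may be broken arbitrarily. We begin with the main theorem.

**Theorem 1.** *Run Con-LCB on a feasible instance. Every suboptimal arm $k$, feasible or not, satisfies*

$$
\mathbb E[N_k(T)]\le\frac{4\log(2T^2)}{a_0\Delta^2(k)}+3. \tag{2}
$$

*Every infeasible arm $k$, deceiver or not, satisfies*

$$
\mathbb E[N_k(T)]\le\frac{4\log(2T^2)}{a_1\Delta_\tau^2(k)}+2. \tag{3}
$$

*With probability at least $1-1/T$, all the sets $\hat{\mathcal K}_t$ are nonempty. In particular, the flag is false with probability at most $1/T$.*

This contains all four assertions of Theorem 1 of KNJ.

- For feasible suboptimal arms, (2) is their bound with $3$ in place of $5$.
- For deceivers, (3) is exactly their bound. Their proof (Appendix A.1) bounds the pulls of a deceiver by showing that it leaves $\hat{\mathcal K}_t$, which does not account for pulls made in step 3. Our proof covers those pulls too.
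- An infeasible non-deceiver satisfies both (2) and (3). This gives their minimum of two logarithmic terms, with $3$ in place of $5$.
- The bound on the flag is the same as theirs.

The proof of (3) also gives the regret bound for infeasible instances.

**Theorem 2.** *Run Con-LCB on an infeasible instance. Every non-optimal arm $k$ satisfies*

$$
\mathbb E[N_k(T)]\le\frac{4\log(2T^2)}{a_1\Delta_{\rm con}^2(k)}+2. \tag{4}
$$

*Moreover, if $T>K+\sum_{k}4\log(2T^2)/(a_1\Delta_\tau^2(k))$, then the probability that all the sets $\hat{\mathcal K}_t$ are nonempty is at most $K/T^2$.*

## 4 A lower bound for the flag on infeasible instances

Theorem 2 of KNJ includes a further claim: on an infeasible instance, the flag of Algorithm 1 is true with probability at most $K/T$ for all large $T$. However, the plausibly feasible set can refill after it has emptied, and this can happen in the last round.

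**Theorem 3.** *There is an infeasible instance with two bounded arms and sample-mean estimators satisfying (1) on which, for infinitely many $T$, Algorithm 1 sets its flag to true with probability at least $\frac34T^{-0.7}$.*

The claim is restored by setting the flag to `false` whenever *some* $\hat{\mathcal K}_t$ was empty. Xu et al. (2023) use a rule of this kind in black-box optimization. The change does not affect which arms are pulled. By Theorems 1 and 2, the modified flag errs with probability at most $1/T$ on feasible instances, and at most $K/T^2$ on infeasible instances once $T$ is large.

## 5 General framework with several constraints

Suppose there are $m$ constraints $g_i(k)\le\tau_i$, listed in increasing order of importance, and that (1) holds for $0\le i\le m$. For $x=(x_0,\dots,x_m)$, let $j(x)$ be the largest $i\ge1$ with $x_i>\tau_i$, or $0$ if there is none.

In this notation, the algorithm Multi-Con-LCB of KNJ keeps the arms whose vectors of lower confidence bounds have the least value of $j$. Among these, it pulls one with the least $j$th coordinate. Its flag is true if some arm has $j=0$ at the end.

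**Theorem 4.** *Run Multi-Con-LCB on a feasible instance. Then*

$$
\mathbb E[N_k(T)]\le\frac{4\log(2T^2)}{a_i\delta^2}+m-i+2
$$

*whenever $i=0$ and $\delta=\Delta(k)>0$, or $i\ge1$ and $\delta=g_i(k)-\tau_i>0$. The flag is false with probability at most $m/T$.*

KNJ state this extension without proof (their Theorem 5), with additive constant $m$ for deceivers and $2m+3$ for other non-optimal arms. Our constants are no larger, except for a deceiver with $i=1$, where we obtain only $m+1$.

## 6 Concluding remarks

The guarantees for Con-LCB follow from the monotonicity of its selection rule and one union bound. The argument needs no continuity and no independence between attributes. It therefore applies to any preference among arms that is expressed by a monotone score.

## Appendix A Upper bounds

### A.1 Policies with a monotone score

Call the estimate $\hat g_{i,n}(k)$ *bad* if its absolute error is at least $r_i(n)$. By (1), this has probability at most $1/T^2$. If the estimate is not bad, then

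$$
g_i(k)-2r_i(n)\le L_i(k,n)\le g_i(k). \tag{5}
$$

**Lemma 1.** *Let $\psi$ be a coordinatewise nondecreasing function that depends on only $d$ coordinates. Suppose a policy pulls every arm once and thereafter always pulls an arm minimizing $\psi(L(k,N_k(t-1)))$. If an arm $k$ and an integer $n\ge1$ satisfy $\psi(g(k)-2r(n))>\psi(g(\star))$, then $\mathbb E[N_k(T)]\le n+d$.*

*Proof.* Suppose arm $k$ is pulled for the $(n+1)$st time, at a moment when $\star$ has been pulled $s\in[T-1]$ times. If none of the estimates involved were bad, then (5) and the selection rule would give

$$
\psi\big(g(k)-2r(n)\big)\le\psi\big(L(k,n)\big)\le\psi\big(L(\star,s)\big)\le\psi\big(g(\star)\big),
$$

contrary to the hypothesis. So $N_k(T)>n$ forces a bad estimate in one of the $d$ relevant coordinates of the $T$ vectors $L(k,n),L(\star,1),\dots,L(\star,T-1)$. This has probability at most $dT/T^2=d/T$. Hence $\mathbb E[N_k(T)]\le n+T\cdot d/T$. ∎

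### A.2 Feasible instance: Proof of Theorem 1

Define

$$
\varphi(x_0,x_1)=\begin{cases}-e^{-x_0}&\text{if }x_1\le\tau,\\ x_1-\tau&\text{if }x_1>\tau.\end{cases}
$$

The first case is negative and increasing in $x_0$, and the second is positive and increasing in $x_1$. Thus $\varphi$ is coordinatewise nondecreasing, and steps 1–3 of Con-LCB say exactly that the pulled arm minimizes $\varphi(L(k,N_k(t-1)))$. That arm is then also a minimizer for the score $\varphi^+=\max(\varphi,0)=\max(x_1-\tau,0)$, which depends on only one coordinate.

For $\delta>0$, let $n_i(\delta)=\lfloor4\log(2T^2)/(a_i\delta^2)\rfloor+1$, so that $2r_i(n_i(\delta))<\delta$. We apply Lemma 1 twice, writing $x=g(k)-2r(n)$.

- For a suboptimal arm, take $n=n_0(\Delta(k))$. Then $x_0>g_0(\star)$, so $\varphi(x)\ge-e^{-x_0}>\varphi(g(\star))$. Lemma 1 with $d=2$ gives (2).
- For an infeasible arm, take $n=n_1(\Delta_\tau(k))$. Then $x_1>\tau$, so $\varphi^+(x)>0=\varphi^+(g(\star))$. Lemma 1 with $d=1$ gives (3).

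Finally, by (5), arm $\star$ lies in every $\hat{\mathcal K}_t$ unless $\hat g_{1,s}(\star)$ is bad for some $s<T$. This has probability at most $1/T$. ∎

### A.3 Infeasible instance: Proof of Theorem 2

Take $n=n_1(\Delta_{\rm con}(k))$ and $x=g(k)-2r(n)$. Then $x_1>g_1(\star)>\tau$, so $\varphi^+(x)>\varphi^+(g(\star))$. Lemma 1 with $d=1$ gives (4).

For the second assertion, put $v_k=n_1(\Delta_\tau(k))$. Since $T>\sum_kv_k$, some arm $k$ is pulled a $(v_k+1)$st time. If $\hat{\mathcal K}_t$ is nonempty in that round, then $L_1(k,v_k)\le\tau<g_1(k)-2r_1(v_k)$. So one of the $K$ estimates $\hat g_{1,v_k}(k)$ is bad, which has probability at most $K/T^2$. ∎

### A.4 Several constraints: Proof of Theorem 4

Multi-Con-LCB minimizes the nondecreasing score $\psi_0(x)=\pi j(x)+\arctan x_{j(x)}$. For $i\ge1$ it therefore also minimizes $\psi_i=\max(\psi_0,\ \pi i+\arctan\tau_i)$, which depends only on $x_i,\dots,x_m$.

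Put $x=g(k)-2r(n_i(\delta))$. Then $x_0>g_0(\star)$ if $i=0$, and $x_i>\tau_i$ if $i\ge1$. In both cases $\psi_i(x)>\psi_i(g(\star))$, and Lemma 1 applies with $d=m-i+1$. The flag is true unless one of the $mT$ estimates $\hat g_{i,s}(\star)$ with $i\in[m]$ and $s\in[T]$ is bad. ∎

## Appendix B Lower bound

We prove Theorem 3. Nothing in Appendix A depends on this section.

Let both attributes be the mean, estimated by the sample mean, and let $\tau=0$. Arm 1 always returns a constant $c\in J=(0,\frac32-\sqrt2)$, to be chosen below. Arm 2 is uniform on $\{\frac12,\frac32\}$. The instance is infeasible. Each arm is supported in an interval of length one, so Hoeffding's inequality gives (1) with $a_0=a_1=2$.

The two coordinates now coincide, so we treat $r$ and $L$ as scalars. Con-LCB pulls an arm with the smaller value of $L$.

Call $T$ *critical for $c$* if there are integers $n\ge1$ and $s\ge2$ with $s+2n=T-1$ such that

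$$
\sqrt2\le r(n)\le\tfrac32,\qquad c-r(s-1)<h<c-r(s),\qquad\text{where }h=\tfrac32-r(n). \tag{6}
$$

### B.1 The flag at a critical horizon

Consider the event that the first $n$ samples of arm 2 equal $\frac32$ and the next $n$ equal $\frac12$. Since $r(n)\ge\sqrt2$, we have $n\le\frac14\log(2T^2)$. The event therefore has probability

$$
4^{-n}\ge(2T^2)^{-(\log2)/2}\ge\tfrac34T^{-0.7}.
$$

On this event, $L(2,u)=\frac32-r(u)\le h$ for $u\le n$, with equality at $u=n$. For $n\le u\le2n$,

$$
L(2,u)=\tfrac12+v^2-r(n)v,\qquad v=\sqrt{n/u}.
$$

This is convex in $v$, with endpoint values $h\ge0$ and $L(2,2n)=1-r(n)/\sqrt2\le0$. Hence $L(2,u)\le h$ for all $u\le2n$.

We claim that $N_1(T-1)=s$.

- If $N_1(T-1)>s$, then $N_2(T-1)<2n$. At the $(s+1)$st pull of arm 1, its bound was $c-r(s)>h$, while that of arm 2 was at most $h$. This is impossible.
- If $N_1(T-1)<s$, then $N_2(T-1)>2n$. At the $(n+1)$st pull of arm 2, its bound was $h$, while that of arm 1 was at most $c-r(s-1)<h$. This is also impossible.

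Thus $N_2(T-1)=2n$. Since $L(2,2n)\le0$, arm 2 belongs to $\hat{\mathcal K}_T$ and the flag is true.

### B.2 An instance with infinitely many critical horizons

For each positive integer $M$, let $U_M$ be the set of $c\in J$ that have a critical horizon $T>M$. It is open, because the inequalities involving $c$ in (6) are strict.

To see that $U_M$ is dense in $J$, fix $c_0\in J$ and take

$$
n=\left\lceil\frac{\log(2T^2)}{2(\frac32-c_0)^2}\right\rceil,\qquad s=T-1-2n.
$$

As $T\to\infty$, we have $r(n)\to\frac32-c_0\in(\sqrt2,\frac32)$ and $r(s-1)\to0$. For large $T$, condition (6) therefore holds for all $c$ in the nonempty interval $(h+r(s),\,h+r(s-1))$. Both endpoints tend to $c_0$, which proves density.

By Baire's theorem, countably many dense open subsets of an interval have a common point. Any $c\in\bigcap_MU_M$ has infinitely many critical horizons, and Appendix B.1 applies to each of them. ∎
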